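# Nearly root-$n$ inference for categorical panel models with state dependence and fixed effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit, as the number of periods $T$ increases, of the best rate of convergence attainable with $T$ fixed in a wide class of dynamic models for categorical panel data with continuous covariates. Any number of lags, categories and individual effects is allowed, and no smoothness is imposed on how the effects depend on the covariates. If the structural parameter is identified in some finite panel, the best exponent of $n$ tends to $1/(2\ell)$. Here $\ell$ is the order at which a change of the parameter breaks the differential identities satisfied by the transition probabilities. It follows that any polynomial rate faster than $n^{-1/4}$ can be brought arbitrarily close to $n^{-1/2}$ by adding finitely many periods. One estimator and confidence set attain the best exponent for every $T$. Finally, we show that the dynamic binary, ordered and multinomial probit models are identified and have $\ell=1$, even with bounded covariates and an unknown error covariance.

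## 1 Introduction

Persistence in individual choices may come from past choices or from permanent unobserved traits. In a short panel the two sources are hard to separate, because treating the traits as fixed parameters leads to the incidental parameter problem of Neyman & Scott (1948).

With logistic errors the problem has exact solutions. Chamberlain (1985) and Honoré & Kyriazidou (2000) removed the individual effects by conditioning. Kitazawa (2022) and Honoré & Weidner (2020) obtained moment conditions giving the rate $n^{-1/2}$; see also Dobronyi et al. (2026) and, for multinomial responses, Dano et al. (2026). Other error distributions are much less tractable. Chamberlain (2010) proved that with two periods only the logit allows regular root-$n$ estimation, and Davezies et al. (2023) found further exceptions, of generalized logistic form, in longer panels. For the dynamic probit model one usually turns to bounds (Honoré & Tamer, 2006), to maximum score estimation up to scale (Manski, 1987; Honoré & Kyriazidou, 2000), or to large-$T$ approximations.

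Bartolucci & Nigro (2007) proposed a different route. They replaced the dynamic logit model by a Taylor approximation from which the effects can be conditioned out. In their simulations the resulting bias is small, and the gain in precision over the kernel estimator of Honoré & Kyriazidou (2000) outweighs it. Their consistency theorem, however, holds under the approximating model. This raises a general question: how much can approximate elimination of the effects achieve under the *true* model, with $T$ fixed?

In this paper we answer the question for analytic models whose derivatives are generated by finitely many functions, and whose parameters act through those derivatives. We expand the model to a very high order around a given covariate path and use subjects whose covariates lie near that path. A counting argument shows that the order of the bias can be made arbitrarily large relative to the cost of this localization. Together with a matching lower bound, this gives an exact formula for the limiting rate (Theorem 3). For the dynamic ordered and multinomial probit models, we know of no published estimator that is even consistent with fixed $T$, bounded covariates and unrestricted effects. We obtain every rate $n^{-\rho}$ with $\rho<1/2$ (Theorem 4).

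Section 2 presents the models and the closest earlier methods. Section 3 describes the approximation, and Section 4 the estimator and the main result. Probit models are treated in Section 5. Sections 6 and 7 discuss extensions and conclude. All proofs are in the Appendix.

## 2 Dynamic models for categorical panel data

### 2.1 Basic assumptions

We observe $n$ independent and identically distributed subjects, and omit the subject index when possible. The response at time $t=1,\dots,T$ is $y_t\in\{0,\dots,J\}$. The *state* $s_t=(y_{t-p+1},\dots,y_t)$ collects the last $p\ge1$ responses. The initial state $s_0$ is observed, and $0$ denotes the state made of zeros. The covariates $X=(x_1,\dots,x_T)$ are strictly exogenous, with $x_t$ in a compact cube $\mathcal X\subset\mathbb R^k$. The vector of individual effects is $\alpha\in\mathbb R^d$. The model is

$$P(\mathbf y\mid X,s_0,\alpha,\theta)=\prod_{t=1}^T\pi(y_t\mid s_{t-1},x_t,\alpha,\theta),$$

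where $\pi$ is known. The structural parameter $\theta$ lies in a compact convex set $\Theta$, and its true value $\theta_0$ is an interior point.

A *differential polynomial* is a function $\Xi(\alpha,\theta)$ given by a real polynomial in finitely many quantities $\partial_x^\nu\pi(y\mid s,x,\alpha,\theta)$. Each quantity is evaluated at its own fixed $y$, $s$ and $x\in\mathcal X$, and $\nu=0$ is allowed. We assume throughout:

- **A1.** $\pi$ is positive and real analytic on an open set containing $\mathcal X\times\mathbb R^d\times\Theta$. Each partial derivative in $(x,\theta)$ is bounded on $\mathcal X\times\mathbb R^d\times\Theta$.
- **A2.** At $\theta_0$, the transition probabilities belong to a finitely generated real algebra of smooth functions of $(x,\alpha)$ that is closed under differentiation in $x$.
- **A3.** For every $y$, $s$ and $x$, each partial derivative of $\pi$ in $(x,\theta)$ at $\theta_0$ equals, as a function of $\alpha$, some differential polynomial at $\theta_0$.

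Condition A2 is a version of the notion of a Noetherian function (Gabrielov & Khovanskii, 1998). For a binary probit, the generators are $z$, $\phi(z)$ and $\Phi(z)$, with one linear index $z$ for each state. Condition A3 holds whenever $\theta$ enters through linear indices that the covariates can move freely.

A distribution of $\alpha$ is *$B$-spread* if it dominates $g(\alpha)\,d\alpha$ for some function with $0\le g\le 1_{[-B,B]^d}$ and $\int g=1/B$. For integer $B\ge1$, let $\mathcal G_B$ be the class of distributions of $(\alpha,X,s_0)$ with two properties:

- $X$ has density at least $1/B$ with respect to the uniform distribution on $\mathcal X^T$.
- The distribution of $\alpha$ given $(X,s_0)$ is almost surely $B$-spread.

This conditional distribution may otherwise vary arbitrarily with $(X,s_0)$.

### 2.2 Conditional inference and attainable rates

Conditioning, and more generally functional differencing (Bonhomme, 2012), requires a linear relation among the probabilities $P(\mathbf y\mid X,s_0,\alpha,\theta)$ that holds for all $\alpha$. Johnson (2004) showed that, under general conditions, the information bound is zero when such relations occur with probability zero. Approximate relations have been used by Dhaene & Weidner (2023), Beyhum et al. (2026) and Bonhomme et al. (2026) to reduce the bias as $T$ grows. We keep $T$ fixed as $n\to\infty$.

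A sequence of confidence sets is *honest* if its asymptotic coverage is at least $0.95$, uniformly over $\Theta$ and over all distributions of $(\alpha,X,s_0)$. It *attains the exponent* $\rho>0$ if, for every $B$, it is contained in $\{|\theta-\theta_0|\le n^{-\rho}\}$ with probability tending to one under $\theta_0$, uniformly over $\mathcal G_B$. Let $\rho_T$ be the supremum of the exponents attained by honest sets with $T$ periods, and put $\rho_T=0$ if there are none.

## 3 Proposed approximation

### 3.1 Differential identities

An *identity* is a differential polynomial with $\Xi(\alpha,\theta_0)=0$ for all $\alpha$. For example, let $f_s=\Phi(\alpha+\beta x+\gamma s)$, $s=0,1$, and let primes denote derivatives in $x$. Then

$$f_0''f_1'-f_1''f_0'-\beta_0\gamma_0f_0'f_1'=(\beta\gamma-\beta_0\gamma_0)f_0'f_1'$$

is an identity.

In the ring of germs of analytic functions at $\theta_0$, let $\mathcal I$ be the ideal generated by the functions $\Xi(\alpha,\cdot)$, for all identities $\Xi$ and all $\alpha$. This ring is Noetherian, so finitely many of them, say $\Xi_i(\alpha_i,\cdot)$, generate $\mathcal I$. Put

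$$\omega(\theta)=\max_i|\Xi_i(\alpha_i,\theta)|,$$

$$\ell=\inf\{l>0:\ \omega(\theta)\ge c|\theta-\theta_0|^l\text{ near }\theta_0\text{ for some }c>0\}.$$

The number $\ell\in[1,\infty]$ is the Łojasiewicz exponent of $\mathcal I$. It depends neither on the generators nor on $T$.

We say that the *rank condition* holds if the gradients $\nabla_\theta\Xi(\alpha,\theta_0)$ of the identities span the parameter space. In that case $\ell=1$. Otherwise $\omega$ vanishes to second order along some line, so $\ell\ge2$.

### 3.2 Distance between the true and a false model

Given $(X,s_0)$, let $\mathcal P_\theta$ be the closure of the set of probability vectors $\int P(\cdot\mid X,s_0,\alpha,\theta)\,dG(\alpha)$ with $G$ arbitrary. Define $\mathcal P^B_\theta$ in the same way with $G$ restricted to be $B$-spread. These sets are compact and convex. By A1 they are Lipschitz in $(X,\theta)$ in Hausdorff distance. With $dX$ the uniform distribution, define

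$$D_{T,B}(\theta)^2=\int_{\mathcal X^T}\min_{s_0}\operatorname{dist}(\mathcal P_\theta,\mathcal P^B_{\theta_0})^2\,dX .$$

We say that $\theta_0$ is *identified with $T$ periods* if $D_{T,B}(\theta)>0$ for all $B$ and all $\theta\ne\theta_0$. Summing out the last response gives $D_{T+1,B}\ge cD_{T,B}$, so identification persists in longer panels.

**Theorem 1.**

1. *For every $T$ and every $B\ge2$, there is $C$ such that $D_{T,B}(\theta)\le C\omega(\theta)$ near $\theta_0$.*
2. *For every $l'>\ell$ there is $T_0$ with the following property. For all $T\ge T_0$ and all $B$, there is $c>0$ such that $D_{T,B}(\theta)\ge c|\theta-\theta_0|^{l'}$ near $\theta_0$.*

Thus no panel reveals more about $\theta$ than the identities do, and a finite panel reveals almost as much.

### 3.3 Improving the approximation

Derivatives in $x$ can be estimated from subjects whose covariates hardly change, as in Hoderlein & White (2012). Ordinary finite differences do not suffice for part 2, however. With bandwidth $\varepsilon$, each additional order of accuracy needs another period with covariates within $\varepsilon$ of a given value. The usable sample then shrinks together with the bias.

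We instead consider $K$ blocks of periods and all products of their probabilities. The number of products is exponential in $K$. By A2, their Taylor expansions to order $M$ lie in a space whose dimension is only polynomial in $K$ and $M$. Many linear combinations therefore have mean $O(\varepsilon^M)$ whatever $\alpha$ is. This step resembles the construction of auxiliary functions in transcendence theory (Siegel, 1949).

The main difficulty is that all these combinations might be insensitive to $\theta$. Lemma 3 in the Appendix excludes this. For suitable $K$ and $M$, they reproduce the generating identities up to a factor of about $\varepsilon^m$, with $(K+m)/M$ as small as we wish.

## 4 Approximate conditional inference

### 4.1 Constructing the estimator

The combinations above need not be computed, because a projection finds weights that are at least as good. We use tests between convex hypotheses in the manner of Le Cam (1973) and Birgé (1983). For a related approach to panel models, see Botosaru et al. (2026).

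Let $\Theta_n$ be an $n^{-2}$-dense subset of $\Theta$ of size polynomial in $n$. For $\theta,\theta'\in\Theta_n$ and $B\le n$, let $v_i$ be the shortest vector in $\mathcal P^B_{\theta'}-\mathcal P_\theta$, computed at $(X_i,s_{i0})$. Its entries are indexed by response configurations. Put

$$\Lambda(\theta,\theta',B)=\sum_{i=1}^n\Big\{v_i(\mathbf y_i)-\max_{P\in\mathcal P_\theta}v_i'P-\tfrac12|v_i|^2\Big\},\qquad Q(\theta)=\max_{\theta',B}\Lambda(\theta,\theta',B).$$

The estimator $\hat\theta$ minimizes $Q$ over $\Theta_n$. A grid point is *accepted* if $Q(\theta)\le\log(n^2|\Theta_n|)$. The set $\hat C_n$ consists of the points of $\Theta$ within $n^{-2}$ of an accepted point. It contains $\hat\theta$ whenever it is not empty.

### 4.2 Asymptotic properties under the true model

The next result is a modulus of continuity argument of the kind used by Donoho & Liu (1991).

**Theorem 2.** *Fix $T$ and $B$.*

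1. *The coverage of $\hat C_n$ is at least $1-C/n$ for every $\theta$, conditionally on any values of the effects, covariates and initial states.*
2. *Under $\theta_0$, uniformly over $\mathcal G_B$, with probability tending to one every $\theta\in\hat C_n$ satisfies $D_{T,B}(\theta)\le C(\log n/n)^{1/2}$.*
3. *Suppose that $nD_{T,B}(\theta_n)^2\to0$ along a subsequence. Along it, there are distributions in $\mathcal G_B$ for which, under $\theta_0$, every honest set contains $\theta_n$ with probability at least $0.95-o(1)$.*

Combining the two theorems gives our main result.

**Theorem 3.** *If $\theta_0$ is not identified for any $T$, then $\rho_T=0$ for all $T$. Otherwise*

$$\rho_T\le\frac1{2\ell}\quad\text{for every }T,\qquad\lim_{T\to\infty}\rho_T=\frac1{2\ell}.$$

*For every $T$ and every $0<\rho<\rho_T$, the set $\hat C_n$ attains the exponent $\rho$, and $\hat\theta-\theta_0=O_p(n^{-\rho})$ uniformly over each $\mathcal G_B$.*

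*In particular, if $\rho_T>1/4$ for one value of $T$, then $\rho_T\to1/2$.*

## 5 Dynamic probit models

In the *multinomial probit model*, alternative $0$ has utility zero. Alternative $j=1,\dots,J$ has utility

$$\alpha_j+x_{tj}'\beta+\Gamma_j(s_{t-1})+\xi_{tj},\qquad \xi_t\sim N(0,\Omega^{-1}).$$

The errors $\xi_t$ are independent over time and independent of $(\alpha,X,s_0)$. The covariate vector is $x_t=(x_{t1},\dots,x_{tJ})$. The state dependence $\Gamma$ is an arbitrary function of the last $p$ choices. We normalize $\Gamma(0)=0$ and $\Omega_{11}=1$. The parameter is $\theta=(\beta,\Gamma,\Omega)$, with $\Omega$ positive definite throughout $\Theta$. The case $J=1$ is the binary probit model.

In the *ordered probit model*, $\alpha$ is scalar and

$$\Pr(y_t\ge j\mid s_{t-1},x_t,\alpha)=\Phi\{\alpha+x_t'\beta+\Gamma(s_{t-1})-\tau_j\}.$$

Here $\Gamma(0)=0$, $0=\tau_1<\dots<\tau_J$ and $\theta=(\beta,\Gamma,\tau)$.

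**Theorem 4.** *In either model suppose that $\beta_0\ne0$. Then A1–A3 hold, $\theta_0$ is identified for all large $T$, and $\ell=1$. Hence, for each $\rho<1/2$, there is a finite $T$ for which*

$$\hat\theta-\theta_0=O_p(n^{-\rho})$$

*uniformly over each $\mathcal G_B$. In the binary model $\rho_T<1/2$ for every $T$, so the limit is never reached.*

The cube $\mathcal X$ may be arbitrarily small. In particular, the covariates need not be able to offset the state dependence.

## 6 Possible extensions

Three questions are left open. First, the proof gives no useful numerical value for the number of periods, and this number may depend on $\theta_0$. Second, we require a covariate density bounded below on $\mathcal X^T$, which excludes discrete covariates and time dummies. Third, A3 generally excludes parameters such as the degrees of freedom of a Student link. Part 1 of Theorem 1 uses only A1, so the bound $\rho_T\le1/(2\ell)$ still holds for such parameters.

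## 7 Conclusions

Exact elimination of individual effects requires special error distributions. For the models studied here, approximate elimination achieves every polynomial rate slower than $n^{-1/2}$ in a finite panel, provided that the parameter is identified and the rank condition holds. Both conditions are also necessary. In terms of rates, the advantage of the logit over the probit can therefore be made an arbitrarily small power of $n$. These results describe what is attainable, and we make no claim about the numerical performance of $\hat\theta$ in short panels.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. "Vanishing at $\theta_0$" always means for all $\alpha$.

We use two standard facts. The germs of real analytic functions at a point form a Noetherian local ring (Ruiz, 1993). If $\mathfrak m$ is its maximal ideal and $\mathcal M$ is a submodule of a finitely generated module $\mathcal E$, then $\mathcal M=\bigcap_j(\mathcal M+\mathfrak m^j\mathcal E)$. The latter is Krull's theorem (Atiyah & Macdonald, 1969, Ch. 10).

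Membership in an ideal is therefore decided by linear equations, each involving finitely many Taylor coefficients. This gives:

**(K)** If $f(\alpha,\theta)$ is analytic and $f(\alpha,\cdot)$ belongs to a given ideal for a dense set of $\alpha$, then it does so for every $\alpha$, and so does $\int_{[0,1]^d}f(\alpha,\cdot)\,d\alpha$.

### Preliminary results

A *block* consists of $h$ consecutive periods and has a *centre* $X^*\in\mathcal X^h$. A *loop* $a$ is a response configuration on the block that ends in state $0$. Let $P_a(X)$ be its probability starting from state $0$, with $(\alpha,\theta)$ suppressed. The loop made of zeros is $a=0$, and $\psi_a=P_a/P_0$ is the conditional odds of $a$ against it. Loop probabilities multiply over consecutive blocks.

Let $\mathcal R$ be the real algebra of functions of $(\alpha,\theta)$ generated by the derivatives $\partial^\nu\psi_a(X^*)$. Fix $\bar x\in\mathcal X$ and put $\lambda=\pi(0\mid0,\bar x,\alpha,\theta)$. Let $\mathcal U$ be a cube with a vertex at the origin such that $X^*+\mathcal U\subset\mathcal X^h$.

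For any $b$, polynomial interpolation gives points $u_i\in\mathcal U$ and weights $c_{\nu i}$, $|\nu|\le b$, with $\sum_ic_{\nu i}f(u_i)=\partial^\nu f(0)$ for all polynomials $f$ of degree at most $b$. Hence

$$t^{-|\nu|}\sum_ic_{\nu i}\,\psi_a(X^*+tu_i)\longrightarrow\partial^\nu\psi_a(X^*)\qquad(t\to0).\tag{1}$$

The first lemma expresses transition probabilities through odds of loops.

**Lemma 1.** *Given finitely many differential polynomials $\Xi_i$, there is a block with the following properties.*

*(a) There is an everywhere positive $\Delta\in\mathcal R[\lambda]$ such that $\Delta\Xi_i\in\mathcal R[\lambda]$ for all $i$.*

*(b) Suppose that the $\Xi_i$ are identities. Then there are $g_1,\dots,g_e\in\mathcal R$ vanishing at $\theta_0$ such that, for any dense $A\subset\mathbb R^d$, all germs $\Xi_i(\alpha,\cdot)$ lie in the ideal generated by $\{g_j(\alpha',\cdot):j\le e,\ \alpha'\in A\}$.*

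*Proof.* (a) For a point $x$, consider a segment of $2p+1$ periods with covariate $x$ in the middle period and $\bar x$ in the others. Write $sy$ for the state reached from $s$ by the response $y$. At covariate $\bar x$, let $q_s$ be the probability of moving from $0$ to $s$ in $p$ steps, and let $r_s$ be that of moving from $s$ to $0$ in $p$ steps. The configuration that reaches $s$, continues with $y$ and returns to $0$ has odds

$$\psi(s,y,x)=\frac{q_s\,\pi(y\mid s,x)\,r_{sy}}{q_0\,\pi(0\mid0,x)\,r_0}.$$

Form the block by joining one segment for $\bar x$ and one for each point used in the $\Xi_i$. Putting zeros in the other segments shows that all $x$-derivatives of $\psi(s,y,x)$ at these points belong to $\mathcal R$.

Define a matrix over $\mathcal R[t]$, indexed by states, by

$$S(t)_{ss'}=\psi(s,0,\bar x)1\{s'=s\}-t\sum_y\psi(s,y,\bar x)1\{s'=sy\}.$$

Let $\Pi$ be the transition matrix of the states at $\bar x$. The probability of $p+1$ zeros starting from $s$ is $r_s\lambda$. Therefore

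$$S(t)=(q_0r_0)^{-1}\operatorname{diag}(q)\,\{I-(t/\lambda)\Pi\}\operatorname{diag}(r).$$

The matrix $\Pi$ is stochastic and irreducible. By the Perron–Frobenius theorem, $\lambda$ is a simple root of $\chi(t)=\det S(t)$ at every $(\alpha,\theta)$. Moreover, the first column $\zeta$ of the adjugate of $S(\lambda)$ is a positive multiple of $(1/r_s)_s$. Its entries lie in $\mathcal R[\lambda]$, and

$$\pi(y\mid s,x)=\frac{\psi(s,y,x)\,\zeta_{sy}}{\sum_{y'}\psi(s,y',x)\,\zeta_{sy'}}.$$

Differentiating in $x$ and clearing the positive denominators proves (a).

(b) Write $\Delta\Xi_i=F(\lambda)$ with $F\in\mathcal R[t]$. Consider the polynomials $\mu\in\mathcal R[t]$ for which $\mu(\lambda)$ vanishes at $\theta_0$ but the leading coefficient $\kappa$ does not. One is obtained from $\chi$ by dropping leading coefficients that vanish at $\theta_0$. Choose $\mu$ of least degree. For some $j$, division gives

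$$\kappa^j\chi=\mu\chi_1+E_1,\qquad \kappa^jF=\mu F_1+E_2,$$

where $E_1$ and $E_2$ have smaller degree than $\mu$.

Both $E_1(\lambda)$ and $E_2(\lambda)$ vanish at $\theta_0$. By minimality, so do all coefficients of $E_1$ and $E_2$. Take these coefficients, over all $i$, as $g_1,\dots,g_e$.

Differentiating the first equation in $t$ gives $\kappa^j\chi'(\lambda)=\mu'(\lambda)\chi_1(\lambda)$ at $\theta_0$. Thus $\chi_1(\lambda)\ne0$ at $(\alpha,\theta_0)$ whenever $\kappa(\alpha,\theta_0)\ne0$, which holds on an open dense set of $\alpha$. Eliminating $\mu(\lambda)$ gives, for all $(\alpha,\theta)$,

$$\kappa^j\chi_1(\lambda)\,\Delta\,\Xi_i=\chi_1(\lambda)E_2(\lambda)-F_1(\lambda)E_1(\lambda).$$

This proves the claim for $\alpha\in A$ with $\kappa(\alpha,\theta_0)\neq0$. Property (K) extends it to every $\alpha$. ∎

**Lemma 2.** *Let $\mathcal F$ be a finite-dimensional normed space of differential polynomials. There are an integer $T'$ and a positive differential polynomial $\Delta$ with the following property. For each $\delta>0$ there are a nonempty open set $O\subset\mathcal X^{T'}$ and functions $w_\Xi(\mathbf y)$, linear in $\Xi\in\mathcal F$, such that*

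$$\big|E\{w_\Xi(\mathbf y)\mid X,s_0=0,\alpha,\theta\}-\Delta\Xi(\alpha,\theta)\big|\le\delta\|\Xi\|$$

*for all $X\in O$ and all $(\alpha,\theta)$.*

*Proof.* We may assume $1\in\mathcal F$. Apply Lemma 1(a) to a basis. This gives a positive $\Delta_0$ such that $\Delta_0\Xi=\sum_jf_j\lambda^j$, with $f_j\in\mathcal R$, for each basis element $\Xi$.

Replace each factor of each monomial of $f_j$ by the difference (1). Use one block for each point $u_i$, and separate groups of blocks for separate factors. Multiply by the product of $P_0$ over all blocks. The result is a linear combination of probabilities of sequences of loops. The factor $\lambda^j$ is obtained by appending periods with covariate $\bar x$ and requiring the first $j$ of their responses to be zero.

We obtain statistics whose means converge pointwise to $\Delta\Xi$ as $t\to0$, where $\Delta$ is $\Delta_0$ times a power of $P_0(X^*)$. After multiplication by a power of $t$, each mean is a combination of path probabilities with coefficients polynomial in $t$. Taylor's formula and A1 then show that the convergence is uniform in $(\alpha,\theta)$ and that the limit is a differential polynomial. Taking $\Xi=1$ shows that $\Delta$ is one.

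Fix a small $t$. By A1, the required bound holds for all covariate paths close enough to the one just constructed. ∎

We now turn to the high-order approximation. Let $\mathcal C$ be the ring of analytic functions on $\mathbb R^d\times\Theta$, and let $\mathcal B_M=\mathcal C[\varepsilon]/(\varepsilon^M)$. Write $\psi_a[u]\in\mathcal B_M$ for the Taylor expansion of $\psi_a(X^*+\varepsilon u)$ in $\varepsilon$. For $\mathbf u=(u_1,\dots,u_K)\in\mathbb R^{Khk}$, put

$$V_K(\mathbf u)=\operatorname{span}_{\mathbb R}\Big\{\varepsilon^j\prod_{i=1}^K\psi_{a_i}[u_i]:\ 0\le j<M,\ a_1,\dots,a_K\text{ loops}\Big\}.$$

These spanning vectors are polynomial in $\mathbf u$ and lie in a fixed finite-dimensional space.

Let $N(K,M)$ be the largest dimension, over $\mathbf u$, of the restriction of $V_K(\mathbf u)$ to $\theta=\theta_0$. Call $\mathbf u$ *regular* if it attains this maximum. Regular points form an open dense set. A *relation* is an element of $V_K(\mathbf u)$, with $\mathbf u$ regular, that vanishes at $\theta_0$. Let $\mathfrak a(K,M)$ be the ideal of $\mathcal B_M$ generated by all relations.

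**Lemma 3.** *Let $g_1,\dots,g_e\in\mathcal R$ vanish at $\theta_0$. There are positive integers $b$ and $K_0$ with the following property. For every integer $L\ge2$ there are $m\ge1$, $K\le m$ and $U\in\mathcal B_M$, where $M=Lm$, such that the restriction of $U$ to $\theta_0$ is not divisible by $\varepsilon^m$ and*

$$\varepsilon^bg_jU\in\mathfrak a(K+K_0,M),\qquad j=1,\dots,e.\tag{2}$$

*Proof.* Let $b$ bound the total order of differentiation in each monomial of the $g_j$. Apply (1), with separate groups of blocks for separate factors, and recall that $\psi_0=1$. This gives $K_0$ and a fixed $\bar{\mathbf u}$, both independent of $M$, such that each $\varepsilon^bg_j$ is a limit of elements of $V_{K_0}(t\bar{\mathbf u})$ as $t\to0$.

*Polynomial growth.* The expansion of $\prod_iP_0(X^*+\varepsilon u_i)$ is a unit, so multiplying $V_K(\mathbf u)$ by it does not change dimensions. After this multiplication, each coefficient at $\theta_0$ is a combination of products of $Kh$ derivatives of $\pi$, of total order less than $M$.

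By A2, each differentiation raises the degree in the generators by a bounded amount. Each coefficient is therefore a polynomial of degree at most $C(K+M)$ in a fixed finite list of functions of $\alpha$. Hence, for some integer $d_0$,

$$N(K,M)\le CM^{d_0}\qquad(K\le M).\tag{3}$$

*Choice of $K$ and $m$.* We claim that there are $K\le m$ with

$$e\{N(K+K_0,Lm)-N(K,Lm)\}<N(K,m).\tag{4}$$

Suppose not. Fix $j_0$ and put $n_{j,r}=N(jK_0,L^rj_0K_0)$ for $j\le j_0$. Then $n_{j,r}\ge1$ and, for $r\ge1$,

$$n_{j+1,r}\ge n_{j,r}+n_{j,r-1}/e.$$

Pascal's rule gives $n_{j,r}\ge\binom jre^{-r}$. Take $j=j_0$ and $r=d_0+1$. This lower bound grows like $j_0^{d_0+1}$, whereas (3) gives $n_{j_0,r}=O(j_0^{d_0})$. The contradiction proves (4).

*Construction of $U$.* Let $M=Lm$ and $\mathfrak a=\mathfrak a(K+K_0,M)$. Restriction to $\theta_0$ is well defined on $\mathcal B_M/\mathfrak a$. At a regular point, the image of $V_{K+K_0}$ in this quotient has dimension $N(K+K_0,M)$, because the kernel of the restriction lies in $\mathfrak a$. Rank cannot increase in a limit, so the dimension is at most this number at every point.

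Choose $\mathbf u$ regular for both $(K,M)$ and $(K,m)$. Let $Z$ be the image in $\mathcal B_M/\mathfrak a$ of

$$V_K(\mathbf u)+\sum_j\varepsilon^bg_jV_K(\mathbf u).$$

Its spanning vectors are simultaneous limits of vectors in $V_{K+K_0}(\mathbf u,t\bar{\mathbf u})$. Hence $\dim Z\le N(K+K_0,M)$. The restriction of $Z$ to $\theta_0$ has dimension $N(K,M)$. The kernel of this restriction therefore has dimension at most $N(K+K_0,M)-N(K,M)$. It contains the class of $\varepsilon^bg_jU$ for every $U\in V_K(\mathbf u)$.

By (4), the linear map $U\mapsto(\varepsilon^bg_jU\bmod\mathfrak a)_{j\le e}$ on $V_K(\mathbf u)$ has rank less than $N(K,m)$. The map that restricts $U$ to $\theta_0$ and reduces it modulo $\varepsilon^m$ has rank $N(K,m)$. Some $U$ is therefore annihilated by the first map and not by the second. ∎

### Proof of Theorem 1

Write $\eta=|\theta-\theta_0|$.

**Part 1.** Take $s_0=0$ and fix $X^\circ\in\mathcal X^T$. For a polynomial $g$, put

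$$\bar P_g(X,\theta)=\int_{[0,1]^d}P(\cdot\mid X,0,\alpha,\theta)\,g(\alpha)\,d\alpha .$$

Let $\mathcal E$ be the module of vectors of analytic germs at $(X^\circ,\theta_0)$, indexed by $\mathbf y$. Let $\mathcal M$ be the submodule generated by $\mathcal I\mathcal E$ and by all vectors $(\theta_i-\theta_{0i})\bar P_g(X,\theta_0)$. We claim that

$$\bar P_1(X,\theta)-\bar P_1(X,\theta_0)\in\mathcal M.\tag{5}$$

Fix $j$. Let $W$ be the space of vectors of polynomials in $X-X^\circ$ of degree less than $j$. Let $\mathbf t(\alpha,\theta)\in W$ be the Taylor polynomial of $P(\cdot\mid X,0,\alpha,\theta)$, and let $W_0$ be the span of the vectors $\mathbf t(\alpha,\theta_0)$. By analyticity in $\alpha$, $W_0$ is also the set of Taylor polynomials of the vectors $\bar P_g(\cdot,\theta_0)$.

Extend a basis of $W_0$ to a basis of $W$. The coordinates of $\mathbf t$ on the added basis vectors are identities. By (K), their integrals over $[0,1]^d$ belong to $\mathcal I$. The other coordinates of $\int\{\mathbf t(\alpha,\theta)-\mathbf t(\alpha,\theta_0)\}\,d\alpha$ are zero at $\theta_0$. The left side of (5) therefore lies in $\mathcal M+\mathfrak m^j\mathcal E$. Since $j$ is arbitrary, Krull's theorem gives (5).

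Consequently, near $(X^\circ,\theta_0)$,

$$\bar P_1(X,\theta)=\bar P_g(X,\theta_0)+O(\omega(\theta)),\qquad g=1+\sum_ic_i(X,\theta)\tilde g_i,$$

with finitely many polynomials $\tilde g_i$ and with $c_i=O(\eta)$. Summing over $\mathbf y$ gives $\int g=1+O(\omega)$. For small $\eta$, the normalized $g$ is a density on $[0,1]^d$ bounded below by $1/2$, so it is $B$-spread for every $B\ge2$. Thus $\operatorname{dist}(\mathcal P_\theta,\mathcal P^B_{\theta_0})\le C\omega(\theta)$ near $X^\circ$. Compactness of $\mathcal X^T$ completes the proof.

**Part 2.** Fix $l\in(\ell,l')$, so that $\omega(\theta)\ge c\eta^l$ near $\theta_0$. Apply Lemma 1(b) to the identities that define $\omega$. Apply Lemma 3 to the resulting $g_j$, with $L\ge2b+4+l$. Put $K'=K+K_0$ and define the bandwidth $\varepsilon$ by

$$\eta^l=\varepsilon^{M-m-b-1}.\tag{6}$$

For $\eta<1$ we then have $\eta\le\varepsilon^m$ and $\eta^{2l}\le\varepsilon^M$.

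*Step 1: a moment function whose mean at $\theta$ dominates its bias.* Let $A$ be the open dense set of $\alpha$ on which the lowest nonzero coefficient of $U$ at $\theta_0$ is different from zero. By Lemma 1(b), there is a finite $A_0\subset A$ with

$$\omega(\theta)\le C\max_{j\le e,\ \alpha\in A_0}|g_j(\alpha,\theta)|.$$

That lowest coefficient has order less than $m$, and $\eta\le\varepsilon^m$. Hence $|U|\ge c\varepsilon^m$ on $A_0$ for small $\eta$. By (6),

$$\max_{j\le e,\ \alpha\in A_0}|\varepsilon^bg_jU|\ge c\,\varepsilon^{M-1}.\tag{7}$$

The memberships (2) involve finitely many relations $R_i$, at regular points $\mathbf u^{(i)}$. The coefficient vectors of the elements of $V_{K'}(\mathbf u)$ that vanish at $\theta_0$ form the kernel of a matrix. Its entries are polynomial in $\mathbf u$, and its rank is maximal at $\mathbf u^{(i)}$. By Cramer's rule, the coefficients of $R_i$ extend to polynomials in $\mathbf u$ that stay in this kernel for every $\mathbf u$.

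We thus have polynomial weights $w_{i\mathbf a}(\varepsilon,\mathbf u)$, indexed by sequences $\mathbf a$ of $K'$ loops. Give weight zero to all other configurations. The mean of the resulting statistic is

$$H_i(\alpha,\theta,\varepsilon,\mathbf u)=\sum_{\mathbf a}w_{i\mathbf a}(\varepsilon,\mathbf u)\prod_{j=1}^{K'}P_{a_j}(X^*+\varepsilon u_j).$$

At $\theta_0$ its Taylor coefficients of order less than $M$ are zero. By A1,

$$H_i(\alpha,\theta_0,\varepsilon,\mathbf u)=O(\varepsilon^M)\quad\text{uniformly in }\alpha\in\mathbb R^d,\ \mathbf u\in\mathcal U^{K'}.\tag{8}$$

Let $\bar H_i$ be the Taylor polynomial of $H_i$ of degree less than $M$ in $\varepsilon$ and less than $2l$ in $\theta-\theta_0$. Then $H_i=\bar H_i+O(\varepsilon^M)$ with the same uniformity. The same estimate holds at the finitely many points $(\alpha,\mathbf u^{(i)})$, $\alpha\in A_0$.

By A3, $\bar H_i$ is a polynomial of bounded degree in $\mathbf u$ whose coefficients lie in a fixed finite-dimensional space $\mathcal F$ of differential polynomials, evaluated at $\theta_0$. Choose $\mathcal F$ so that this evaluation is injective, and norm it by $\|\sigma\|=\sup_\alpha|\sigma(\alpha,\theta_0)|$.

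At $\mathbf u^{(i)}$ we have $R_i=H_i/\prod_jP_0+O(\varepsilon^M)$ on $A_0$. By (2) and (7), some $|\bar H_i|$ is therefore at least $c\varepsilon^{M-1}$ at one of the points $(\alpha,\mathbf u^{(i)})$. Fix this $i$. Equivalence of norms in finite dimension gives

$$\sup_{\mathbf u\in\mathcal U^{K'}}\|\bar H_i(\cdot,\mathbf u)\|\ge c\varepsilon^{M-1}.$$

It also bounds the Lipschitz constant in $\mathbf u$ by a fixed multiple of this supremum. Hence

$$\tau(\mathbf u):=\|\bar H_i(\cdot,\mathbf u)\|\ge c\,\varepsilon^{M-1}\tag{9}$$

on a subset of $\mathcal U^{K'}$ of measure at least $c$. For such $\mathbf u$, put $\sigma=\bar H_i(\cdot,\mathbf u)/\tau(\mathbf u)$, so that $\|\sigma\|=1$. Uniformly in $\alpha$, $H_i/\tau$ equals $\sigma+O(\varepsilon)$ at $\theta$, and by (8) it is $O(\varepsilon)$ at $\theta_0$.

*Step 2: no distribution of the effects can hide this mean.* Apply Lemma 2 to $\mathcal F$, obtaining $T_1$ and $\Delta_1$. Apply it again to the span of $\{\Delta_1\sigma\sigma':\sigma,\sigma'\in\mathcal F\}$, obtaining $T_2$ and $\Delta_2$. Put

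$$T_0=p+K'h+T_1+T_2,$$

which does not depend on $B$. For $\delta\in(0,1)$, consider the covariate paths made of four consecutive parts:

- $p$ periods with arbitrary covariates;
- $K'$ blocks with covariates $X^*+\varepsilon u_j$, where $\mathbf u$ satisfies (9);
- $T_1$ periods with covariates in the first open set given by Lemma 2;
- $T_2$ periods with covariates in the second.

These paths have measure at least $c_\delta\varepsilon^{K'hk}$. Fix one of them and any $s_0$. At $\theta_0$, let $z_1(\alpha)$ be the probability that the first part contains only zeros. Let $z_2(\alpha)\le z_1(\alpha)$ be the probability that the first three parts contain only zeros. Below, $\sigma$, $\Delta_1$ and $\Delta_2$ are also evaluated at $\theta_0$.

Define a first statistic as the product of the indicator of zeros in the first part, the weight $w_{i\mathbf a}/\tau$ in the second, and $w_\sigma$ in the third. It is bounded by $C_\delta/\tau$. Its mean given $\alpha$ is $O(\varepsilon)$ at $\theta_0$, and at $\theta$ it is

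$$z_1\Delta_1\sigma^2+O(\delta+\varepsilon).$$

Define a second statistic as the indicator of zeros in the first three parts, times $w_{\Delta_1\sigma^2}$ in the fourth. It is bounded by $C_\delta$. Its mean at both parameter values is

$$z_2\Delta_1\Delta_2\sigma^2+O(\delta+\varepsilon).$$

The error terms are uniform in $\alpha$, with constants independent of $\delta$. Here we used $\eta\le\varepsilon$ and the fact that differential polynomials are bounded and Lipschitz in $\theta$.

Let $G$ be $B$-spread and let $G'$ be arbitrary. Let $\varrho$ be the distance between the probability vectors of $(\theta_0,G)$ and $(\theta,G')$. The two statistics give

$$\int z_1\Delta_1\sigma^2\,dG'\le C(\delta+\varepsilon)+C_\delta\varrho/\tau,$$

$$\int z_2\Delta_1\Delta_2\sigma^2\,dG\le C\int z_1\Delta_1\sigma^2\,dG'+C(\delta+\varepsilon)+C_\delta\varrho .$$

The left side of the second inequality is at least some $c_B>0$ that does not depend on $\delta$. Indeed, $z_2\Delta_1\Delta_2$ is bounded below on $[-B,B]^d$. Also, $\int\sigma^2g>0$ for every $g$ in the definition of a $B$-spread distribution, because $\sigma$ is a nonzero analytic function. This bound is uniform, since the unit sphere of $\mathcal F$ is compact and the set of such $g$ is weak-$*$ compact.

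Choose $\delta$ small relative to $c_B$. Since $\tau$ is bounded above, we obtain $\varrho\ge c\tau\ge c\varepsilon^{M-1}$ for small $\eta$.

*Step 3: the exponent.* Integrating over the covariate paths gives $D_{T_0,B}(\theta)\ge c\,\varepsilon^{M+K'hk}$. By (6) and $K\le m$, the right side is $c$ times $\eta$ raised to the power

$$l\,\frac{M+K'hk}{M-m-b-1}\le l\,\frac{L+(1+K_0)hk}{L-b-2}.$$

The numbers $h$, $b$ and $K_0$ do not depend on $L$, so this power is less than $l'$ for large $L$. The bound extends to $T\ge T_0$ because $D_{T+1,B}\ge cD_{T,B}$. ∎

### Proof of Theorem 2

Put $\xi_i=v_i(\mathbf y_i)-\max_{P\in\mathcal P_\theta}v_i'P$. Its range is at most $2|v_i|$, and $|v_i|^2\le2$. Its mean is nonpositive under every element of $\mathcal P_\theta$. Since $v_i$ is the shortest vector of a convex set, the mean is at least $|v_i|^2$ under every element of $\mathcal P^B_{\theta'}$. Hoeffding's lemma gives, conditionally,

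$$E\exp(t\xi_i)\le\exp(tE\xi_i+t^2|v_i|^2/2).$$

1\. Let $\theta$ be the grid point nearest to the true value, and condition on all $(\alpha_i,X_i,s_{i0})$. Then $E\xi_i\le Cn^{-2}$, so $E\exp\Lambda\le\exp(C/n)$. Apply Markov's inequality and a union bound over the $n|\Theta_n|$ pairs $(\theta',B)$. The point $\theta$ is rejected with probability at most $C/n$.

2\. Let $\theta'$ be the grid point nearest to $\theta_0$, and let $n\ge B$. Given $(X_i,s_{i0})$, we have $E\xi_i\ge|v_i|^2-Cn^{-2}$. Taking $t=-1/2$ gives

$$E\exp\{-\Lambda(\theta,\theta',B)/2\}\le C\{E\exp(-|v_1|^2/8)\}^n\le C\exp(-nE|v_1|^2/16).$$

Moreover, $E|v_1|^2\ge\{D_{T,B}(\theta)-Cn^{-2}\}_+^2/B$. By Markov's inequality and a union bound, all grid points with $D_{T,B}(\theta)\ge C(\log n/n)^{1/2}$ are rejected with probability tending to one, if $C$ is large. The claim follows because $D_{T,B}$ is Lipschitz.

3\. Take $X$ uniform and partition $\mathcal X^T$ into small cells. On each cell, use an initial state and two distributions of $\alpha$ that nearly attain the minimum distance at one point of the cell. All entries of the vectors in $\mathcal P^B_{\theta_0}$ are bounded away from zero. The two laws of one observation can therefore be given chi-square divergence at most $CD_{T,B}(\theta_n)^2+n^{-2}$. The total variation distance between the two samples tends to zero, and honesty at $\theta_n$ gives the claim. ∎

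### Proof of Theorem 3

For $\rho>0$, consider the following property: for every $B$ there is $c>0$ such that

$$D_{T,B}(\theta)\ge c|\theta-\theta_0|^{1/(2\rho)}\quad\text{on }\Theta.\tag{10}$$

If (10) holds, then by parts 1 and 2 of Theorem 2 the set $\hat C_n$ is honest and attains every exponent below $\rho$. It also contains $\hat\theta$ with probability tending to one.

If (10) fails, there are $B$ and points $\theta_j\ne\theta_0$ with $D_{T,B}(\theta_j)^2=o(|\theta_j-\theta_0|^{1/\rho})$. We can then choose $n_j\to\infty$ such that $n_j^{-\rho}<|\theta_j-\theta_0|$ and $n_jD_{T,B}(\theta_j)^2\to0$. By part 3 of Theorem 2, no honest set attains $\rho$.

Thus $\rho_T$ is the supremum of the $\rho$ satisfying (10). Property (10) implies identification. By part 1 of Theorem 1, it also implies $1/(2\rho)\ge\ell$.

Conversely, suppose that $\theta_0$ is identified and $1/(2\rho)>\ell$. For large $T$, part 2 of Theorem 1 gives (10) near $\theta_0$. Continuity and positivity of $D_{T,B}$ extend it to the compact set $\Theta$.

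Finally, $\rho_T>1/4$ implies identification and $\ell<2$, hence $\ell=1$. ∎

### Proof of Theorem 4

Relabel the covariates so that the first component $\beta_1$ is nonzero at $\theta_0$.

*Assumptions.* In the multinomial model, let $z_s\in\mathbb R^J$ be the vector of indices in state $s$. Each choice probability is the convolution of a Gaussian density with the indicator of an open cone, evaluated at $z_s$. This gives A1.

Each choice probability is also a multivariate normal distribution function with affine arguments. Its first derivatives are sums of univariate normal densities times normal distribution functions of one dimension less, again with affine arguments. Iterating produces finitely many functions. Together with the coordinates of the $z_s$, they generate the algebra required in A2.

By the heat equation for the Gaussian density, derivatives in the covariance are constant-coefficient second derivatives in $z_s$. Every derivative in $(x,\theta)$ is therefore a combination of $z_s$-derivatives with coefficients free of $\alpha$. Write $\partial_{jl}$ for the derivative in the $l$th covariate of alternative $j$. Since $\partial/\partial z_{sj}=\beta_1^{-1}\partial_{j1}$, A3 holds.

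The same arguments apply to the cumulative probabilities of the ordered model.

*Identities.* At $\bar x$, put

$$f_s=\partial_{11}\cdots\partial_{J1}\,\pi(0\mid s)=(-\beta_1)^J\phi(z_s;\Omega^{-1}).$$

The logarithm of the Gaussian density is quadratic. Hence, for all $(\alpha,\theta)$,

$$f_0\,\partial_{il}\partial_{j1}f_0-\partial_{il}f_0\,\partial_{j1}f_0=-\beta_1\beta_l\Omega_{ij}\,f_0^2,$$

$$f_0\,\partial_{j1}f_s-f_s\,\partial_{j1}f_0=-\beta_1\{\Omega\Gamma(s)\}_j\,f_0f_s .$$

Each equation has the form $\Xi'=\upsilon(\theta)\,\Xi$, where $\Xi$ and $\Xi'$ are differential polynomials and $\Xi(\alpha,\theta_0)\neq0$. Then $\Xi'-\upsilon(\theta_0)\Xi$ is an identity, so $\upsilon-\upsilon(\theta_0)\in\mathcal I$.

Since $\Omega_{11}=1$, the functions $\upsilon$ determine $\beta_1^2$, $\beta_1\beta$, $\Omega$ and $\beta_1\Gamma$. Near $\theta_0$, the parameter is a smooth function of them. Thus $\ell=1$.

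In the ordered model, use the derivatives of the cumulative probabilities in the first covariate in place of the $f_s$. The same two equations give $\beta_1\beta$ and $\beta_1\{\Gamma(s)-\tau_j\}$, and again $\ell=1$.

*Identification.* Let $\Xi_0$ be the derivative of $\pi(0\mid0)$ in the first covariate at $\bar x$. It has the sign of $-\beta_1$. Apply Lemma 2 to the span of $\Xi_0$ and of all the products $\Xi^2$ and $\Xi\Xi'$. Let $T=p+T'$, and multiply the statistics by the indicator that the first $p$ responses are zero. Denote the probability of this event by $z_1(\alpha,\theta)$.

Suppose that $D_{T,B}(\theta)=0$. By continuity, the minimum distance is zero at every $X$. For every $\delta$, we can therefore find $X$, $s_0$, a $B$-spread $G$ and some $G'$ such that

$$\int(z_1\Delta F)(\alpha,\theta)\,dG'=\int(z_1\Delta F)(\alpha,\theta_0)\,dG+O(\delta)$$

for each of the listed polynomials $F$.

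For $F=\Xi^2$ the integral on the right is bounded away from zero. Comparing with $F=\Xi\Xi'$ and letting $\delta\to0$ gives $\upsilon(\theta)=\upsilon(\theta_0)$. For $F=\Xi_0$ the integral on the right is also bounded away from zero, so $\beta_1$ has the same sign at $\theta$ and at $\theta_0$. Hence $\theta=\theta_0$, and Theorem 3 gives the stated rate.

*The binary model.* Take $s_0=0$. As $\alpha\to-\infty$,

$$\log P(\mathbf y\mid X,0,\alpha,\theta_0)=-\frac{\alpha^2}2\sum_ty_t-\alpha\sum_ty_t\{x_t'\beta_0+\Gamma_0(s_{t-1})\}+O(\log|\alpha|).$$

For almost every $X$, different configurations have different pairs of leading coefficients. The $2^T$ probabilities are then linearly independent functions of $\alpha$. By analyticity they remain so on $[0,1]$.

Their Gram determinant $\mathsf g(X)$ in $L^2[0,1]$ is therefore a nonzero analytic function. By Weierstrass preparation it is locally, in suitable linear coordinates, a unit times a monic polynomial in one coordinate. Hence $\{\mathsf g\le t\}$ has measure at most $Ct^a$ for some $a>0$.

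Take $\alpha$ uniform on $[0,1]$ under $\theta$, and let $\eta=|\theta-\theta_0|$. Where $\mathsf g(X)\ge C\eta$ with $C$ large, solving the Gram system gives a function

$$1+\sum_{\mathbf y}c_{\mathbf y}P(\mathbf y\mid X,0,\alpha,\theta_0)\ge\tfrac12$$

on $[0,1]$ that reproduces the same response probabilities under $\theta_0$. It integrates to one, as is seen by summing over $\mathbf y$, so it is a $2$-spread density. At the remaining $X$ the distance is $O(\eta)$. Therefore $D_{T,2}(\theta)^2\le C\eta^{2+a}$, and (10) gives $\rho_T\le1/(2+a)<1/2$. ∎
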